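\documentclass[reqno]{llncs}
\usepackage[margin=1.5in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{tikz}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{A Short Proof of the Hardness of \\ Finding a Sparse Wasserstein Barycenter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A Wasserstein barycenter is a probability measure that can be transported to several given measures at the least total cost. Borgwardt and Patterson proved that it is NP-hard to find one with few support points, already for three uniform measures in the plane. Their proof routes paths of triangles along a planar graph and analyzes the resulting configurations case by case. We give a proof that rests on one quadratic identity. The three sets of integers in a numerical 3-dimensional matching problem are placed on three lines through the origin. For suitable directions of the lines, the cost of a transport plan is a constant plus the mean of $(a_1+a_2+a_3)^2$ over the triples it uses. The same argument covers every number $m\geq 3$ of measures, every dimension $d\geq 2$, and every choice of weights.
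\end{abstract}

\section{Introduction}

Optimal transport provides a way to average probability measures that respects the geometry of the underlying space. For measures $\mu,\nu$ in the set $\mathcal{P}^2(\R^d)$ of probability measures with finite second moments, the squared Wasserstein distance is
\[
W_2(\mu,\nu)^2=\min_{\gamma}\int \|\x-\y\|^2\,d\gamma(\x,\y),
\]
where $\gamma$ ranges over the {\em transport plans}, the measures on $\R^d\times\R^d$ with marginals $\mu$ and $\nu$. Averages with respect to this distance were introduced by Agueh and Carlier \cite{ac-11} and are called {\em barycenters}.

For measures of finite support, a barycenter can be computed in polynomial time in every fixed dimension \cite{ab-21}, while the problem is NP-hard when the dimension is part of the input \cite{ab-22}. A bound on the size of the support changes the picture: Borgwardt and Patterson \cite{bp-21} showed that the problem is then hard for three measures in the plane. The purpose of this paper is to give a short proof of their theorem. We keep their terminology.

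\subsection{Discrete Barycenters}

Let $P_1,\ldots,P_m$ be probability measures on $\R^d$ with finite support, and let $\lambda_1,\ldots,\lambda_m$ be positive weights of sum $1$. The {\em transport cost} of $P\in\mathcal{P}^2(\R^d)$ is
\[
\phi(P)=\sum_{i=1}^m\lambda_i W_2(P,P_i)^2,
\]
and a barycenter is a minimizer of $\phi$. All input coordinates, masses, and weights are rational.

Suppose mass is distributed over tuples $(\x_1,\ldots,\x_m)$, $\x_i\in\supp(P_i)$, so that the $i$-th marginal is $P_i$ for all $i$. Placing the mass of each tuple at its {\em weighted mean} $\sum_i\lambda_i\x_i$ gives a {\em combination measure} $P^*$. It comes with a {\em non-mass-splitting} transport, which moves the mass of a tuple from the weighted mean to the single point $\x_i$ of $P_i$. Every barycenter is a combination measure \cite{abm-16}; in particular, its support points are rational.

\subsection{Sparse Barycenters}

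Write $|P|$ for the number of support points of $P$. Some barycenter has at most $\sum_i|P_i|-m+1$ support points \cite{abm-16}, so bounds $N$ up to this number are the ones of interest.

\medskip
\noindent{\bf Sparse Barycenter Problem [SBP]}

\noindent\textbf{Input:} Measures $P_1,\ldots,P_m$ with finite support in $\Q^d$, weights $\lambda$, and $N\in\N$

\noindent\textbf{Output:} A barycenter $\bar P$ with $|\bar P|\leq N$, or the statement that there is none
\medskip

Three uniform measures on $n$ points in the plane need not have a barycenter with $n$ support points; Emami and Pass \cite{ep-24} give an example with $n=3$. A related task is to minimize $\phi$ over {\em all} measures with at most $N$ support points. That task contains $k$-means clustering and inherits its hardness \cite{cmsd-26,isz-21}. The connection does not settle the problems studied here, because clustering merges points of one input measure, which a non-mass-splitting transport cannot do.

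\subsection{Outline of the Paper}

Section \ref{sec:results} states the theorems and explains the idea of the reduction. Section \ref{sec:input} reviews the matching problem from which we reduce and turns it into input measures. Section \ref{sec:proof} proves that the reduction is correct. We close with some remarks and questions in Section \ref{sec:open}.

\section{Results and the Strategy of the Proof}\label{sec:results}

\subsection{Results}

Two decision problems accompany SBP in \cite{bp-21}, a general one and a restricted one.

\medskip
\noindent{\bf Sparse Combination Measure Problem [SCMP]}

\noindent\textbf{Input:} An input for SBP and a number $\Phi\in\Q$

\noindent\textbf{Decide:} Is there a combination measure $P^*$ with $|P^*|\leq N$ and $\phi(P^*)\leq\Phi$?

\medskip
\noindent{\bf Uniform Combination 3-Measure Problem [UC3P]}

\noindent\textbf{Input:} An input for SCMP with $m=3$, $d=2$, and $\lambda=(\frac13,\frac13,\frac13)$, in which each $P_i$ has $n$ support points of mass $1/n$

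\noindent\textbf{Decide:} The question of SCMP.
\medskip

The following are Theorems 1 to 3 of \cite{bp-21}. We prove all three with one construction.

\begin{theorem}\label{thm:uc3p}
The problem UC3P is NP-hard, even with $N=n$.
\end{theorem}

\begin{theorem}\label{thm:scmp}
For each fixed $m\geq3$ and $d\geq2$, the problem SCMP is NP-hard.
\end{theorem}

\begin{theorem}\label{thm:sbp}
If SBP can be solved in polynomial time for some $m\geq3$ and $d\geq2$, then $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\subsection{Strategy of the Proof}\label{subsec:strategy}

The only earlier proof that we know of is the one in \cite{bp-21}. It adapts a reduction of Spieksma and Woeginger \cite{sw-96} from planar 3-dimensional matching. A rectilinear layout of a planar graph is computed, and its edges are replaced by three-colored paths of triangles. One case analysis finds the cheapest triples of points, and a second one shows that the chosen triangles alternate along every path. None of these steps is needed if one starts from the numerical version of 3-dimensional matching.

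\medskip
\noindent{\bf Distinct Numerical 3-Dimensional Matching [DN3DM]}

\noindent\textbf{Input:} Sets $A_1,A_2,A_3$, each consisting of $n\geq1$ distinct integers

\noindent\textbf{Decide:} Is there a {\em matching}, that is, a set of triples $(a_1,a_2,a_3)\in A_1\times A_2\times A_3$ with $a_1+a_2+a_3=0$ in which every element of every $A_i$ occurs exactly once as an $i$-th entry?
\medskip

\begin{proposition}[Hulett, Will, and Woeginger \cite{hww-08}]\label{prop:dn3dm}
DN3DM is NP-hard.
\end{proposition}

The cost of a tuple is a quadratic function of its points. Terms that involve only one point contribute the same total to every transport, so only the inner products between different measures matter. We place each $A_i$ on a line through the origin, and choose the three directions so that their pairwise inner products all equal $-1$. The mixed terms of the cost are then exactly those of $(a_1+a_2+a_3)^2$. A bound on the cost forces this square to vanish, and a bound on the support forces the triples to be disjoint.

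For fixed $m\geq3$, $d\geq2$, and $\lambda$, Section \ref{subsec:input} constructs in this way, in polynomial time, an instance $\U$ of SCMP with $N=n$ and an explicit bound $\Phi$. It has the following properties, where $D:\R^d\to\R^3$ is a fixed rational linear map.

\begin{theorem}[Reduction from DN3DM]\label{thm:red}
For the instance $\U$:
\begin{enumerate}
\item[(a)] Every $P\in\mathcal{P}^2(\R^d)$ satisfies $\phi(P)\geq\Phi$.
\item[(b)] If a matching exists, then some combination measure $P^*$ has $|P^*|=n$ and $\phi(P^*)=\Phi$.
\item[(c)] If $|P|\leq n$ and $\phi(P)\leq\Phi$, then $D(\supp(P))$ is a matching.
\end{enumerate}
\end{theorem}

\begin{proof}[of Theorems \ref{thm:uc3p} and \ref{thm:scmp}]
By (b) and (c), $\U$ has answer YES exactly when a matching exists, so Proposition \ref{prop:dn3dm} gives Theorem \ref{thm:scmp}. For $m=3$, $d=2$, and equal weights, $\U$ is an instance of UC3P, which gives Theorem \ref{thm:uc3p}. \qed
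\end{proof}

Several ingredients are known. That couplings with a constant sum minimize the mean square of the sum is a basic observation in work on mixability and on the repulsive harmonic cost \cite{gkr-19,w-15}, and Haus \cite{h-15} links mixability to numerical 3-dimensional matching. The gluing of transport plans in Section \ref{sec:proof} is the standard passage from barycenters to multi-marginal transport \cite{ac-11,abm-16}. It is also familiar that all couplings of two measures on perpendicular lines have the same cost; see, for instance, Example 1 of \cite{bp-21}. Our contribution is the choice of three lines on which the barycenter cost in the plane becomes the repulsive harmonic cost in one dimension.

\section{From Numerical Matching to Measures on Three Lines}\label{sec:input}

\subsection{A Review of DN3DM}

Corollary 8 of \cite{hww-08} states that numerical matching with target sums, where the triples must satisfy $a_1+a_2=a_3$, is strongly NP-hard when all $3n$ integers are distinct. Negating $A_3$ gives Proposition \ref{prop:dn3dm}. The argument of \cite{hww-08} is a short digit encoding (see also \cite[Section 3]{mdhl-24}), and we recall it for completeness. It starts from Colbourn's theorem \cite{c-84} that it is NP-complete to decide whether a partial Latin square can be completed.

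\begin{proof}[of Proposition \ref{prop:dn3dm}]
Take a partial Latin square with $n\geq 1$ empty cells, whose rows, columns, and symbols are numbered $0,\ldots,q-1$. Let
\begin{align*}
A_1&=\{r+qc : \text{cell $(r,c)$ is empty}\},\\
A_2&=\{q^2s-r : \text{symbol $s$ is missing from row $r$}\},\\
A_3&=\{-q^2s-qc : \text{symbol $s$ is missing from column $c$}\}.
\end{align*}
Within each set, different pairs give different integers. A row or column misses as many symbols as it has empty cells, so each set has $n$ elements. The sum of a triple has the form $(r-r')+q(c-c')+q^2(s-s')$. The three differences are less than $q$ in absolute value, so the sum is zero exactly when they all vanish. Thus the triples of sum zero are the ways to write a symbol into an empty cell whose row and column both miss it, and the matchings are the completions of the square. \qed
\end{proof}

\subsection{Input for UC3P and SCMP}\label{subsec:input}

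Fix $m\geq3$, $d\geq2$, and $\lambda$. The vectors
\[
\uu_1=(1,0),\qquad \uu_2=(-1,1),\qquad \uu_3=(-1,-2),
\]
padded with zeros if $d>2$, satisfy $\uu_i^T\uu_k=-1$ for all $i\neq k$. Given an instance $A_1,A_2,A_3$ of DN3DM, and writing $\delta_{\x}$ for a unit mass at $\x$, define the instance $\U$ by
\[
P_i=\frac1n\sum_{a\in A_i}\delta_{a\uu_i/\lambda_i}\quad(i\leq3),\qquad P_i=\delta_{\mathbf 0}\quad(i>3),
\]
\[
N=n,\qquad \Phi=\frac1n\sum_{i=1}^3\kappa_i\sum_{a\in A_i}a^2,\qquad\text{where }\ \kappa_i=\frac{\|\uu_i\|^2}{\lambda_i}-\|\uu_i\|^2-1 .
\]
This takes polynomial time. Each of $P_1,P_2,P_3$ is uniform on $n$ distinct points, and $N\leq 3n-2=\sum_i|P_i|-m+1$. In the setting of UC3P, the support points are $(3a,0)$, $(-3a,3a)$, and $(-3a,-6a)$ for $a$ in $A_1$, $A_2$, and $A_3$, respectively, and $\kappa=(1,3,9)$. Figure \ref{fig:lines} shows an example.

\begin{figure}[t]
\begin{center}
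\fbox{\begin{tikzpicture}[scale=0.25]
\draw[blue] (-9,0)--(12,0) node[right]{$P_1$};
\draw[red] (7.5,-7.5)--(-8,8) node[above left]{$P_2$};
\draw[cyan] (-3.75,-7.5)--(6.6,13.2) node[right]{$P_3$};
\draw[dashed] (2,-4)--(3,0) (2,-4)--(6,-6) (2,-4)--(-3,-6);
\draw[dashed] (-2,4)--(-3,0) (-2,4)--(-6,6) (-2,4)--(3,6);
\draw[dashed] (6,3)--(9,0) (6,3)--(3,-3) (6,3)--(6,12);
\fill[blue] (-3,0) circle (10pt) (3,0) circle (10pt) (9,0) circle (10pt);
\fill[red] (6,-6) circle (10pt) (3,-3) circle (10pt) (-6,6) circle (10pt);
\fill[cyan] (6,12) circle (10pt) (3,6) circle (10pt) (-3,-6) circle (10pt);
\fill (2,-4) circle (10pt) (-2,4) circle (10pt) (6,3) circle (10pt);
\end{tikzpicture}}
\end{center}
\caption{The instance of UC3P for $A_1=\{-1,1,3\}$, $A_2=\{-2,-1,2\}$, $A_3=\{-2,-1,1\}$. The matching $(1,-2,1)$, $(-1,2,-1)$, $(3,-1,-2)$ gives the barycenter drawn in black, of cost $\Phi=92/3$.}\label{fig:lines}
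\end{figure}

The tuples of $\U$ correspond to the triples $t=(a_1,a_2,a_3)\in A_1\times A_2\times A_3$, through $\x_i(t)=a_i\uu_i/\lambda_i$ for $i\leq3$ and $\x_i(t)=\mathbf 0$ for $i>3$. We denote the sum of $t$ and the weighted mean of its tuple by
\[
\sigma(t)=a_1+a_2+a_3,\qquad \z(t)=a_1\uu_1+a_2\uu_2+a_3\uu_3 .
\]
If $\sigma(t)=0$, the first two coordinates of $\z(t)$ are $2a_1$ and $2a_1+3a_2$. A triple of sum zero can therefore be recovered from its weighted mean:
\begin{equation}\label{eqn:decode}
\sigma(t)=0\ \Longrightarrow\ t=D(\z(t)),\qquad\text{where } D(\y)=\Big(\frac{y_1}{2},\ \frac{y_2-y_1}{3},\ -\frac{y_1+2y_2}{6}\Big).
\end{equation}

\section{A Barycenter of Measures on Three Lines}\label{sec:proof}

We first compute the cost of sending a unit of mass from an arbitrary location to a tuple.

\begin{lemma}[Cost of a Triple]\label{lm:cost}
For every triple $t=(a_1,a_2,a_3)$ and every $\y\in\R^d$,
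\[
\sum_{i=1}^m\lambda_i\|\y-\x_i(t)\|^2=\|\y-\z(t)\|^2+\sigma(t)^2+\sum_{i=1}^3\kappa_ia_i^2 .
\]
\end{lemma}

\begin{proof}
Since $\sum_i\lambda_i=1$ and $\sum_i\lambda_i\x_i(t)=\z(t)$, the left-hand side expands to
\[
\|\y-\z(t)\|^2-\|\z(t)\|^2+\sum_{i=1}^3\frac{\|\uu_i\|^2}{\lambda_i}\,a_i^2 .
\]
Since $\uu_i^T\uu_k=-1$ for $i\neq k$, we have $\|\z(t)\|^2=\sum_{i=1}^3(\|\uu_i\|^2+1)a_i^2-\sigma(t)^2$. Substituting gives the claim. \qed
\end{proof}

Averaging this identity proves the reduction.

\medskip
\noindent\textbf{Theorem \ref{thm:red} (Reduction from DN3DM).} {\em For the instance $\U$:
(a) every $P\in\mathcal{P}^2(\R^d)$ satisfies $\phi(P)\geq\Phi$;
(b) if a matching exists, then some combination measure $P^*$ has $|P^*|=n$ and $\phi(P^*)=\Phi$;
(c) if $|P|\leq n$ and $\phi(P)\leq\Phi$, then $D(\supp(P))$ is a matching.}

\begin{proof}
(a) Choose an optimal plan from $P$ to each $P_i$. Draw a random point $\y$ from $P$ and then, given $\y$, draw a destination in each $P_i$ according to the $i$-th plan. The destinations form the tuple of a random triple $t=(a_1,a_2,a_3)$. Each $a_i$ is uniformly distributed on $A_i$, so $\E\sum_i\kappa_ia_i^2=\Phi$. Taking expectations in Lemma \ref{lm:cost} yields
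\begin{equation}\label{eqn:main}
\phi(P)=\E\|\y-\z(t)\|^2+\E\,\sigma(t)^2+\Phi\ \geq\ \Phi .
\end{equation}

(b) Give mass $1/n$ to the tuple of each of the $n$ triples in a matching. The marginals are $P_1,\ldots,P_m$, so this defines a combination measure $P^*$. Its $n$ weighted means are distinct by (\ref{eqn:decode}). By Lemma \ref{lm:cost} with $\y=\z(t)$ and $\sigma(t)=0$, its non-mass-splitting transport costs $\Phi$. By (a), this transport is optimal.

(c) Both expectations in (\ref{eqn:main}) must vanish. With probability one, then, $\sigma(t)=0$ and $\y=\z(t)$, and hence $t=D(\y)$ by (\ref{eqn:decode}). So the triples of positive probability are those in $M=D(\supp(P))$. There are at most $n$ of them, and all have sum zero. Each of the $n$ elements of $A_i$ has probability $1/n$, so it is the $i$-th entry of at least one triple in $M$. As $|M|\leq n$, it is the $i$-th entry of exactly one. Thus $M$ is a matching. \qed
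\end{proof}

The size of a combination measure may be counted in tuples or in distinct weighted means, and its cost may be taken from its own transport or from an optimal one. The proof is valid under all these readings: they agree in (b), and (c) assumes only a bound on the smaller quantity in each case.

It remains to treat the search problem.

\medskip
\noindent\textbf{Theorem \ref{thm:sbp}.} {\em If SBP can be solved in polynomial time for some $m\geq3$ and $d\geq2$, then $\mathrm{P}=\mathrm{NP}$.}

\begin{proof}
Run the algorithm on the measures of $\U$ with $N=n$. Answer YES if it returns a measure $\bar P$ for which $D(\supp(\bar P))$ is a matching, and NO otherwise. An answer YES is clearly correct. Conversely, suppose a matching exists. By (a) and (b), the minimum of $\phi$ is $\Phi$ and is attained with $n$ support points. The algorithm therefore returns a measure $\bar P$ with $|\bar P|\leq n$ and $\phi(\bar P)=\Phi$, and by (c) we answer YES. This decides DN3DM in polynomial time. \qed
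\end{proof}

\section{Further Remarks and Open Questions}\label{sec:open}

The reduction does not depend on large numbers. For equal weights, all coordinates and $n\Phi$ are integers bounded by a polynomial in $n$ and the largest absolute value in $A_1\cup A_2\cup A_3$. Since DN3DM is strongly NP-hard \cite{hww-08}, the theorems hold in the strong sense. Further, no support point has to be listed twice within a measure, a device that is used in \cite{bp-21}. Finally, Theorem \ref{thm:red}(c) applies to arbitrary measures, so UC3P with $N=n$ stays NP-hard when the transport is allowed to split mass.

The construction needs three directions with pairwise negative inner products, so it gives no information on the cases $m=2$ and $d=1$ raised in \cite{bp-21}. It also uses the smallest possible bound, $N=n$. For three uniform measures on $n$ points, a barycenter with at most $3n-2$ support points can be found by linear programming \cite{abm-16}, which is within a factor of $3$ of the sparsest one. We do not know the best factor that can be achieved in polynomial time.

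\end{document}
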